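# The Price of Robustness to the Error Model in Nonparametric Regression with Validation Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider nonparametric regression on a mismeasured $d$-dimensional covariate, with $N$ primary observations and $n\le N$ external validation observations. The regression function has periodic Sobolev smoothness $s$, the error mechanism is ill-posed of degree $a$ and has stable series approximations, and $N$ is at most a power of $n$. Without an error model the minimax $L_2$ rate is $n^{-s/(2s+2a+d)}$. A correct error model can give a much faster rate. We determine how much of this gain can be kept when the model may be wrong. A selection rule that knows neither $s$ nor $a$ attains the model-free rate for every $s$. For $s>d/2$ it also matches any estimator fitted on half of the data, up to a constant factor and an additive term $(\log n/n)^{s/(2s+2a)}$. This term cannot be reduced, even if the working model is a single known nondegenerate law. For periodic additive errors with uniform design, a version that uses $a$ covers all $s>0$ under an extra smoothing condition. In that case, if $N\ge n^{1+d/(2a)}$, one estimator can have the optimal rate exponents both with and without the error model for all $s\in[s_0,s_1]$ if and only if $s_1/s_0\le 1+d/(2a)$.

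## Keywords

Adaptive Estimation, Ill-Posed Inverse Problems, Measurement Errors, Misspecification, Model Selection, Validation Data

## 1. Introduction

Consider the regression model

$$Y=g(X)+\varepsilon ,\tag{1}$$

in which $g$ is unknown and the covariate $X$ is recorded only through a surrogate $W$. We assume that

$$E[\varepsilon\mid W]=0.\tag{2}$$

A primary sample contains $N$ copies of $(Y,W)$. An independent validation sample contains $n$ copies of $(X,W)$. Exact measurement is expensive, so $n$ is usually much smaller than $N$.

There are two ways to use such data. The first postulates an error model, such as additive classical or Berkson error [2] [3], and estimates the error law from the validation sample [4] [5] [6]. The second estimates the whole relation between $X$ and $W$ [1] [7]. Yin [1] does this by orthogonal series and recommends the method for its robustness to a wrong error model.

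The second approach is a two-sample form of nonparametric instrumental regression, whose rates are well understood [8] [9] [10]. So are those of inverse problems with a noisy operator [11] [12]. More recent work treats unknown smoothness [13], general link conditions with two samples [14], and weak identification [15]. In our setting the model-free rate is

$$r_n(s)=n^{-s/(2s+2a+d)},$$

however large $N$ is. A correct additive model can give a rate as fast as $n^{-1/2}$.

One would like an estimator that has the fast rate when the error model is right and the rate $r_n(s)$ when it is wrong, without knowing $s$. In ordinary regression, selection on held-out data combines estimators at a nearly parametric cost [16]. Here $X$ and $Y$ are never observed together, so a candidate cannot be scored by its prediction error. The cross-validation score in [1] compares $Y$ with $f(W)$, and its population version is minimized by $E[Y\mid W]$, not by $g$.

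In this paper we show that such an estimator does not exist in general, and we find the best possible substitute. The answer involves a third rate,

$$\omega_n(s)=\Big(\frac{\log n}{n}\Big)^{s/(2s+2a)},\tag{3}$$

whose exponent does not depend on $d$. Under the conditions of Section 3, and for $s>d/2$, we prove the following.

1. One can keep the rate $r_n(s)$ for every $s$ and still match a given model-based estimator up to $\omega_n(s)$ (Theorems 3.1 and 3.2).
2. An estimator that beats $\omega_n(s)$ by a power of $n$ under the working model has risk at least of order $\omega_n(s)$ under a nearby mechanism, even when $g$ is a single cosine (Theorem 3.3).
3. If the working model has an adaptive minimax estimator of its own, these two facts determine all attainable pairs of rate exponents (Corollary 3.1).

The restriction $s>d/2$ can be removed when the working model also supplies an estimate of the operator (Theorem 3.4).

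Trade-offs between efficiency and robustness were studied for finite-dimensional parameters in [17] [18], and sensitivity to a failure of (2) in [19]. We know of no earlier result on the trade-off considered here. The rates for each class taken separately are of known form [4] [5] [11] [12], and we prove them only for completeness. Our selection rule uses pairwise test functions, as in [20] [21], and a penalized comparison, as in [22]. The logarithm in the lower bound arises as in the constrained risk inequality of [23]. The exponent in (3) is familiar from inverse problems with deterministic noise of size $n^{-1/2}$.

Section 2 defines the estimator and Section 3 states the results. Section 4 works out the additive model, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Model and Series Estimation

### 2.1. Model

Let $X$ and $W$ take values in $[0,1]^d$, viewed as a torus. Their joint law $P$, called the mechanism, is the same in both samples. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L_2([0,1]^d)$. Define the operator $T$ by

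$$\langle Th,\psi\rangle=E[h(X)\psi(W)].$$

If $P$ has a density $f_{XW}$, then $(Th)(w)=\int h(x)f_{XW}(x,w)\,dx$, as in [1]. By (2), $Tg=m$, where $m(w)=E[Y\mid W=w]f_W(w)$. Hence, for any candidate $f$,

$$\mu(f,\psi):=E[Y\psi(W)]-E[f(X)\psi(W)]=\langle T(g-f),\psi\rangle .\tag{4}$$

Each of the two expectations can be estimated from one of the samples.

For $k\in\mathbb Z^d$ put $\langle k\rangle=\max(1,|k_1|,\dots,|k_d|)$. If $h$ has Fourier coefficients $h_k$ and $u$ is real, put $\|h\|_u^2=\sum_k\langle k\rangle^{2u}|h_k|^2$. Our smoothness classes are

$$G_s=\{g:\ \|g\|_s\le1,\ \|g\|_\infty\le1\}.$$

The letters $K$ and $J$ always denote elements of $\{1,2,4,\dots\}$. Let $V_K$ be the space of real trigonometric polynomials of degree at most $K$ in each variable. It has dimension $D_K=(2K+1)^d$. Let $\Pi_K$ be the orthogonal projection onto $V_K$, and let $T_K$ be the restriction of $\Pi_KT$ to $V_K$.

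Throughout, $A\ge3$ is a known constant that bounds the marginal densities and $E[Y^2\mid W]$.

### 2.2. Orthogonal Series Estimation

Discarding an observation if necessary, split each sample into a training half and a test half. Let $\Phi_K$ be the vector of the real trigonometric orthonormal basis of $V_K$. Then $|\Phi_K(x)|^2=D_K$ for all $x$. We identify elements of $V_K$ with their coefficient vectors. From the training halves form

$$\hat T_K=\frac2n\sum_j\Phi_K(W_j)\Phi_K(X_j)^{\top},\qquad \hat m_K=\frac2N\sum_iY_i\Phi_K(W_i),$$

and put

$$\hat\tau_K=\max_{J\le K}\|\hat T_J^{-1}\|,\qquad \eta_K=4\sqrt{\frac{AD_K\log N}{n}}+\frac{8D_K\log N}{n}.$$

Here $\hat\tau_K=\infty$ if an inverse does not exist. Call $K$ *admissible* if $D_K\le n$ and $\hat\tau_K\eta_K\le1/2$. For admissible $K$, the model-free series estimator is

$$g_{0,K}=\hat T_K^{-1}\hat m_K .$$

### 2.3. Selection among Candidates

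Let $g_1,\dots,g_M\in L_2$, with $M\ge1$, be any further estimators computed from the training halves. They may come from different error models. Write $g_{i,K}=g_i$ for $i\ge1$. Let $\mathrm{pr}_K$ be the $L_2$ projection onto the closed convex set $\{f\in V_K:\|f\|_\infty\le3^d\}$. The list of candidates is

$$\mathcal L=\{(\mathrm{pr}_Kg_{i,K},K):\ 0\le i\le M,\ K\text{ admissible}\}.$$

Put

$$\ell=\lceil24\log(MN)\rceil,\qquad \delta=8\cdot3^dA\sqrt{\ell/n},$$

and suppose that $\ell\le n/2$. Divide each test half into $\ell$ blocks of equal size, discarding the remainder. Estimate each expectation in (4) by the median of its $\ell$ block means, and call the difference $\hat\mu(f,\psi)$.

For $(f,K),(f',K')\in\mathcal L$ with $f'\ne f$, set

$$J=\max(K,K'),\qquad \psi_{f,f'}=(\hat T_J^{-1})^{\top}\frac{f'-f}{\|f'-f\|}.$$

The score of a candidate is

$$\mathrm{CV}(f,K)=2\delta\hat\tau_K+\max_{(f',K')\in\mathcal L,\ f'\neq f}\big[\hat\mu(f,\psi_{f,f'})-\delta\hat\tau_J\big]_+ ,\tag{5}$$

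where an empty maximum is zero. Let $(\hat g,\hat K)$ minimize (5) over $\mathcal L$. If $\mathcal L$ is empty, take $\hat g=0$ and $\hat K=1$.

Finally, suppose that $M=1$ and that $\tilde g=g_1$ is based on a working model. For a tolerance $\rho\ge0$, define

$$\hat g_\rho=\text{the point of }\{f:\|f-\hat g\|\le\rho\}\text{ nearest to }\tilde g.\tag{6}$$

Thus $\rho$ is the extra error that the user will accept if the working model is wrong. For $\rho=0$ we recover $\hat g$.

## 3. Theoretical Properties

We first bound the error of the selection rule.

**Assumption 1.** 1) $X$ and $W$ have marginal densities bounded by $A$; 2) $E[Y^2\mid W]\le A$ and $\|g\|_\infty\le1$.

**Assumption 2.** Each $T_K$ is invertible, and $Q_K=T_K^{-1}\Pi_KT$ satisfies $\|Q_K\|\le B$ for all $K$.

Assumption 2 is a stability condition of the kind usual for series estimators. The quantity $\tau_K=\max_{J\le K}\|T_J^{-1}\|$ is a sieve measure of ill-posedness [9] [13]. Put $b_K=\|g-\mathrm{pr}_Kg\|$.

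**Theorem 3.1.** Suppose Assumptions 1 and 2 hold, $n\le N$ and $\ell\le n/2$. With probability at least $1-3/N$,

$$\|\hat g-g\|\le(1+6B)\big(\|g_{i,K}-g\|+b_K\big)+11\,\delta\tau_K\tag{7}$$

for all $0\le i\le M$ and all $K$ such that $D_K\le n$ and $\tau_K\eta_K\le1/4$.

The last term of (7) has order $\tau_K\sqrt{\log(MN)/n}$. The usual bound for the stochastic error of a series estimator is $\tau_K\sqrt{D_K/n}$. So the validation sample can check a proposed function more accurately than it can estimate an unknown one. No rate of growth of $\tau_K$ is assumed, and the rule does not use $B$.

Now fix $a>0$. The *model-free class* $\mathcal P$ consists of all mechanisms that satisfy Assumption 1(1) and

$$\|Q_K\|\le A,\qquad \tau_K\le AK^a\qquad\text{for all }K.\tag{8}$$

For large enough $A$ it contains the periodic classical and Berkson models whose error has Fourier coefficients of order $\langle k\rangle^{-a}$ and whose design density is bounded above and below. In both cases $T$ is the product of a convolution, which commutes with $\Pi_K$, and a positive multiplication operator.

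A *working model* is any subset $\mathcal M\subset\mathcal P$. For a class $\mathcal C$ of mechanisms and an estimator $\bar g$, let

$$R(\bar g;\mathcal C,s)=\sup E\|\bar g-g\|.$$

The supremum is over $P\in\mathcal C$, $g\in G_s$, and responses satisfying (1), (2) and Assumption 1. Constants $c,C>0$ may depend on fixed parameters, including $s$, but not on $n$, $N$, $\rho$ or the estimator.

**Theorem 3.2.** Let $n\le N\le n^\nu$ for a fixed $\nu$, and let $\tilde g$ be any estimator computed from the training halves. For large $n$ and every $\rho\ge0$:

1) for each $s>0$,
$$R(\hat g_\rho;\mathcal P,s)\le Cr_n(s)+\rho;$$

2) for each $s>d/2$ and every working model $\mathcal M$,
$$R(\hat g_\rho;\mathcal M,s)\le C\,R(\tilde g;\mathcal M,s)+[C\omega_n(s)-\rho]_++C/N .$$

If $s>d/2$ is known, the choice $\rho=r_n(s)$ removes the middle term at no cost in part 1. The difficulty therefore comes from unknown smoothness. To show that it is real, we need only one nondegenerate law in the working model.

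**Assumption 3.** $\mathcal M$ contains a law $P_0$, with operator $T_0$, such that: 1) Assumption 1(1) and (8) hold with some $A_0<A$ in place of $A$; 2) $P_0$ has a joint density $f_0\ge c_0>0$; 3) $\|T_0h\|\le A\|h\|_{-a}$ for all $h\in L_2$.

Let $g_*(x)=(\sqrt2/4)\cos(2\pi x_1)$. This function belongs to every $G_s$. Given an estimator $\bar g$ and a mechanism $P_n$, write $R_0=R(\bar g;\{P_0\},s)$, and let $R_1$ be the maximal risk of $\bar g$ when $P=P_n$ and $g=g_*$.

**Theorem 3.3.** Suppose Assumption 3 holds, and let $s>0$. For large $n$ the following hold.

1) Whatever $N$ is, every estimator has $R(\bar g;\mathcal P,s)\ge cr_n(s)$.

2) For each $\kappa>0$ there are $c>0$ and $P_n\in\mathcal P$ such that, whatever $N$ is, every estimator satisfies

$$\min(R_0,R_1)\le n^{-\kappa}\omega_n(s)\quad\Longrightarrow\quad\max(R_0,R_1)\ge c\,\omega_n(s).\tag{9}$$

3) Let $n\le N\le n^\nu$, and restrict both risks to errors $\varepsilon$ that are independent of $(X,W)$. There are $P_n\in\mathcal P$ such that every estimator has

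$$\max(R_0,R_1)\ge c\,(n\log^5n)^{-s/(2s+2a)} .$$

If $s'>s(1+d/(2a))$, then $r_n(s')$ is smaller than $\omega_n(s)$ by a power of $n$. By (9), an estimator that attains the model-free rate at even one such $s'$ has risk at least $c\omega_n(s)$ under the working model. So the term $\omega_n(s)$ in Theorem 3.2 is sharp at $\rho=0$, logarithm included. Part 3 shows that the conflict persists, up to logarithms, for identically distributed errors as assumed in [1].

These bounds determine the whole trade-off. Let $N=\lfloor n^\nu\rfloor$ with $\nu\ge1$. Say that an estimator *has exponent* $\alpha$ on $(\mathcal C,s)$ if its risk there is at most $n^{-\alpha+o(1)}$. Let $\alpha^*(s)$ be the supremum of the exponents attainable on $(\mathcal M,s)$.

**Corollary 3.1.** Suppose Assumption 3 holds. Let $\mathcal S\subset(d/2,\infty)$ be nonempty, and suppose that some estimator has exponent $\alpha^*(s)$ on $(\mathcal M,s)$ for all $s\in\mathcal S$. Let $\alpha,\beta:\mathcal S\to[0,\infty)$. There is an estimator with exponents $\alpha(s)$ on $(\mathcal M,s)$ and $\beta(s)$ on $(\mathcal P,s)$ for all $s\in\mathcal S$ if and only if, for all $s\in\mathcal S$,

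$$\alpha(s)\le\alpha^*(s),\qquad \beta(s)\le\frac{s}{2s+2a+d},\qquad \min\Big\{\alpha(s),\ \sup_{\mathcal S}\beta\Big\}\le\frac{s}{2s+2a}.\tag{10}$$

The first two conditions concern each class separately. The third is the only additional constraint created by asking one estimator to serve both.

The condition $s>d/2$ ensures that $\hat T_K$ is accurate enough at the resolution where (3) is attained. It is not needed if the working model supplies its own estimate of $T$ and all mechanisms smooth to order $a$. Define

$$\mathcal P^\circ=\{P\in\mathcal P:\ \|Th\|_a\le A\|h\|\text{ for all }h\in L_2\},$$

and let $\bar K$ be the largest $K$ with $K^a\le\sqrt n/\log n$.

**Assumption 4.** $\mathcal M\subset\mathcal P^\circ$, and there is an operator $\tilde T$, computed from the training halves, with the following property. Uniformly over $\mathcal M$, with probability at least $1-C/N$,

$$\|\Pi_K\tilde Tv\|_a-\|\Pi_K(\tilde T-T)v\|_a\ge\frac{\|v\|}{2A}\qquad\text{for all }K\le\bar K,\ v\in V_K.$$

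**Theorem 3.4.** Suppose Assumption 4 holds and $n\le N\le n^\nu$. There is an estimator $\hat g^\circ_\rho$, using $a$ but not $s$, that satisfies both parts of Theorem 3.2 for every $s>0$, with $\mathcal P^\circ$ in place of $\mathcal P$. If also Assumption 3 holds and $\|T_0h\|_a\le A_0\|h\|$ for all $h$, then Theorem 3.3 and Corollary 3.1 hold for $\mathcal P^\circ$, and $\mathcal S$ may be any nonempty subset of $(0,\infty)$.

The estimator $\hat g_\rho^\circ$ is (6) with the data-dependent radius (16).

## 4. An Example: Additive Errors

Let $\mathcal A$ be the working model in which $W$ is uniform and $X=W+U$ modulo one. The error $U$ is independent of $W$. Its law is unknown, subject to

$$A^{-1}\langle k\rangle^{-a}\le|\lambda_k|\le A\langle k\rangle^{-a},\qquad\lambda_k=Ee^{2\pi ik\cdot U}.$$

Since $U$ is also independent of $X$, this is both a Berkson and a classical model.

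**Proposition 4.1.** Let $A$ be large enough in terms of $a$ and $d$, and let $N=\lfloor n^\nu\rfloor$ with $\nu\ge1$. Then $\mathcal M=\mathcal A$ satisfies all hypotheses of Theorem 3.4, and

$$\alpha^*(s)=\min\Big\{\frac{\nu s}{2s+2a+d},\ \frac s{2a},\ \frac12\Big\}.\tag{11}$$

One estimator attains this exponent for all $s>0$.

**Corollary 4.1.** In the setting of Proposition 4.1, let $0<s_0\le s_1<\infty$ and $s_*=2as_1/(2a+d)$.

1) An estimator with the minimax exponents on both $\mathcal A$ and $\mathcal P^\circ$ for all $s\in[s_0,s_1]$ exists if and only if

$$\frac{s_1}{s_0}\le1+\frac d{2a}\qquad\text{or}\qquad\nu\le1+\frac{d}{2s_*+2a}.$$

2) Let $\nu\ge1+d/(2a)$. If an estimator has the minimax exponent on $\mathcal A$ for every $s>0$, then its maximal risk over $\mathcal P^\circ$ at the single function $g_*$ is not $O(n^{-\kappa})$ for any $\kappa>0$.

Table 1 illustrates the exponents. For a scalar covariate with Laplace-type errors ($d=1$, $a=2$), robustness and adaptation together forfeit most of the benefit of a correct model. In higher dimensions a large benefit remains, because the exponent in (3) does not involve $d$.

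**Table 1.** Rate exponents for $\nu\ge5$. "Robust" means attaining the model-free rate at every smoothness.

| $(d,a,s)$ | Best on $\mathcal A$ | Best on $\mathcal A$ among robust estimators | Best on $\mathcal P^\circ$ | Largest $s_1/s_0$ with no loss |
|:-:|:-:|:-:|:-:|:-:|
| $(1,1,2)$ | $1/2$ | $1/3$ | $2/7$ | $3/2$ |
| $(1,2,2)$ | $1/2$ | $1/4$ | $2/9$ | $5/4$ |
| $(4,2,2)$ | $1/2$ | $1/4$ | $1/6$ | $2$ |
| $(12,2,2)$ | $1/2$ | $1/4$ | $1/10$ | $4$ |

## 5. Discussion

A small oscillation in $E[Y\mid W]$ has two possible causes. It may come from a larger oscillation of $g$, damped by the measurement error, or from a small departure of the mechanism from the working model. Under (2) alone, no amount of primary data separates the two. The validation sample separates them only if the observed oscillation is larger than about $n^{-1/2}$. The rate $\omega_n(s)$ is, up to its logarithm, the size of the largest feature of $g$ that stays below this level.

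The results concern uniform risk, and the least favorable mechanisms change with $n$. Part 1 of Theorem 3.3 uses binary responses, so we do not claim that (10) is the full trade-off when $\varepsilon$ is known to be independent of $(X,W)$. The case $s\le d/2$ without Assumption 4 remains open. The constants in (5) were chosen for the proofs, and we have not studied the rule numerically.

## Appendix

### Proofs of Theorems 3.1 and 3.2

**Lemma A.1.** Suppose Assumption 1 holds, $n\le N$ and $\ell\le n/2$. There is an event $\Omega$ of probability at least $1-3/N$ on which:

1) $\|\hat T_K-T_K\|\le\eta_K$ whenever $D_K\le n$;

2) $|\hat\mu(f,\psi)-\mu(f,\psi)|\le\delta\|\psi\|$ for every pair $(f,\psi)$ occurring in (5).

**Proof of Lemma A.1.** We use the matrix Bernstein inequality [24, Theorem 1.6]. Let $Z_j$ be independent centered $D\times D$ matrices with $\|Z_j\|\le b$, and let $v$ bound the norms of $\sum EZ_jZ_j^\top$ and $\sum EZ_j^\top Z_j$. Then $\|\sum Z_j\|\le\sqrt{2vu}+2bu/3$ with probability at least $1-2De^{-u}$.

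Take $Z_j=\Phi_K(W_j)\Phi_K(X_j)^\top-T_K$. Since $|\Phi_K|^2=D_K$ and the marginal densities are at most $A$, we may take $b=2D_K$ and $v=nAD_K/2$. The choice $u=3\log N$ gives the bound $\eta_K$. There are at most $\log_2n\le N/2$ values of $K$, so part 1 fails with probability at most $1/N$.

For part 2, condition on the training halves. The variances of $Y\psi(W)$ and $f(X)\psi(W)$ are at most $A^2\|\psi\|^2$ and $9^dA\|\psi\|^2$. Each block has at least $n/(4\ell)$ observations. For a variable with variance at most $\sigma^2$, Chebyshev's inequality shows that a block mean errs by more than $4\sigma\sqrt{\ell/n}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-\ell/8}\le(MN)^{-3}$. The two error bounds sum to at most $\delta\|\psi\|$. Since $|\mathcal L|\le MN$, part 2 fails with probability at most $2/N$. ∎

**Proof of Theorem 3.1.** Work on $\Omega$. If $J$ is admissible, then $\|\hat T_J^{-1}T_J-I\|\le\hat\tau_J\eta_J\le1/2$. Therefore $\hat Q_J=\hat T_J^{-1}\Pi_JT=(\hat T_J^{-1}T_J)Q_J$ satisfies

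$$\|\hat Q_J\|\le\tfrac32B,\qquad\langle\hat Q_Ju,u\rangle\ge\tfrac12\|u\|^2\quad(u\in V_J).$$

Take two candidates with $f\neq f'$, and put $u=(f'-f)/\|f'-f\|$. By (4), $\mu(f,\psi_{f,f'})=\langle\hat Q_J(g-f),u\rangle$. Writing $g-f=(f'-f)+(g-f')$ for the lower bound, we obtain

$$\tfrac12\|f'-f\|-\tfrac32B\|g-f'\|\ \le\ \mu(f,\psi_{f,f'})\ \le\ \tfrac32B\|g-f\|.\tag{12}$$

Also $\|\psi_{f,f'}\|\le\hat\tau_J$, so $|\hat\mu-\mu|\le\delta\hat\tau_J$ for this pair.

Let $K$ be as in the theorem. Then $\hat\tau_K\le\tau_K/(1-\tau_K\eta_K)\le4\tau_K/3$, so $K$ is admissible. Put $f^*=\mathrm{pr}_Kg_{i,K}$ and $e=\|f^*-g\|$. Projection onto a convex set is a contraction, so $e\le\|g_{i,K}-g\|+b_K$. The upper bound in (12) gives

$$2\delta\hat\tau_{\hat K}\le\mathrm{CV}(\hat g,\hat K)\le\mathrm{CV}(f^*,K)\le\tfrac32Be+2\delta\hat\tau_K.\tag{13}$$

If $\hat g\ne f^*$, apply the lower bound in (12) with $f=\hat g$ and $f'=f^*$. Since $\hat\tau_J\le\hat\tau_{\hat K}+\hat\tau_K$,

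$$\tfrac12\|f^*-\hat g\|-\tfrac32Be\le\big[\hat\mu(\hat g,\psi_{\hat g,f^*})-\delta\hat\tau_J\big]+2\delta\hat\tau_J\le\mathrm{CV}(\hat g,\hat K)+2\delta\hat\tau_K .$$

With (13) this yields $\|f^*-\hat g\|\le6Be+8\delta\hat\tau_K$, and (7) follows. ∎

**Proof of Theorem 3.2.** For $K\ge2$, the tensor-product de la Vallée Poussin operator maps into $V_K$ and has sup-norm at most $3^d$. Its Fourier multipliers lie in $[0,1]$ and equal one on $V_{K/2}$. Hence $b_K\le(K/2)^{-s}$ for $g\in G_s$. Also $\delta\asymp\sqrt{\log n/n}$, and $\|\hat g-g\|\le3^d+1$ always.

1) Take $K\asymp n^{1/(2s+2a+d)}$. By (8), $\tau_K\eta_K\to0$ uniformly over $\mathcal P$, and $D_K\le n$ for large $n$. With $f_K=\mathrm{pr}_Kg$ we have, on $\Omega$,

$$g_{0,K}-f_K=\hat T_K^{-1}\big[(\hat m_K-\Pi_Km)-(\hat T_K-T_K)f_K\big]+\hat Q_K(g-f_K).$$

The two terms in brackets are centered averages of $Y\Phi_K(W)$ and $f_K(X)\Phi_K(W)$. Their mean squared norms are at most $CD_K/n$. Thus

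$$E\big[\|g_{0,K}-g\|1_\Omega\big]\le C\big(K^{a+d/2}n^{-1/2}+K^{-s}\big)\le Cr_n(s).$$

Moreover $\delta\tau_K\le Cr_n(s)$, because $\log n\le CK^d$. By (7) and (13),

$$E\big[(\|\hat g-g\|+\delta\hat\tau_{\hat K})1_\Omega\big]\le Cr_n(s).\tag{14}$$

The complement of $\Omega$ adds at most $C/N$ to the risk of $\hat g$, and $\|\hat g_\rho-\hat g\|\le\rho$.

2) Take $K\asymp(n/\log n)^{1/(2s+2a)}$. Since $s>d/2$, we have $D_K\le n$ for large $n$, and

$$\tau_K\eta_K\le C(K^{d/2-s}+K^{d-2s-a})\to0.$$

By (7), $\|\hat g-g\|\le C\|\tilde g-g\|+C\omega_n(s)$ on $\Omega$. By (6), $\|\hat g_\rho-\tilde g\|=[\|\tilde g-\hat g\|-\rho]_+$. So on $\Omega$,

$$\|\hat g_\rho-g\|\le C\|\tilde g-g\|+[C\omega_n(s)-\rho]_+ .$$

Off $\Omega$, the error is at most $\|\tilde g-g\|+3^d+1$, because $\hat g_\rho$ lies on the segment from $\hat g$ to $\tilde g$. Taking expectations completes the proof. ∎

### Proofs of Theorem 3.3 and Corollary 3.1

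We use three standard facts about probability measures $\mathbb P,\mathbb Q$ and events $F$; see [25, Chapter 2]:

$$\mathrm{KL}(\mathbb P,\mathbb Q)\le\chi^2(\mathbb P,\mathbb Q),\qquad\int\min(d\mathbb P,d\mathbb Q)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)},$$

$$\mathrm{KL}(\mathbb P,\mathbb Q)\ge\mathbb P(F)\log\frac1{\mathbb Q(F)}-\log2.\tag{15}$$

The sum of the risks under two hypotheses is at least the distance between the two targets times the affinity $\int\min(d\mathbb P,d\mathbb Q)$.

Put $\varphi_l(x)=\sqrt2\cos(2\pi lx_1)$, so that $g_*=\varphi_1/4$.

**Lemma A.2.** Suppose Assumption 3 holds. There is $c_1>0$ with the following property. If $\xi=(\xi_1,\dots,\xi_L)$ satisfies $\sum_l\|\xi_l\|_\infty\le c_1$, then

$$f_\xi(x,w)=f_0(x,w)+\sum_{l=1}^L\varphi_l(x)(T_0\xi_l)(w)$$

is the density of a law $P_\xi\in\mathcal P$ with the same $W$-marginal as $P_0$. Its operator is $T_0(I+H)$, where $Hv=\sum_l\langle v,\varphi_l\rangle\xi_l$. For two such laws,

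$$\mathrm{KL}(P_\xi,P_{\xi'})\le C\sum_l\|\xi_l-\xi_l'\|_{-a}^2 .$$

If $\|T_0h\|_a\le A_0\|h\|$ for all $h$, then also $P_\xi\in\mathcal P^\circ$.

**Proof of Lemma A.2.** Since $|T_0\xi_l|\le A\|\xi_l\|_\infty$, the perturbation is bounded by $\sqrt2Ac_1$. It integrates to zero in $x$. For small $c_1$, therefore, $f_\xi$ is a density, $f_\xi\ge c_0/2$, and its marginals are at most $A$. The formula for the operator is immediate, and $\|H\|\le c_1$.

Let $T_K$ and $Q_K$ refer to $P_0$. The corresponding operators for $P_\xi$ are $T_K(I+Q_KH)$ and $(I+Q_KH)^{-1}Q_K(I+H)$, where $I+Q_KH$ acts on $V_K$. Since $\|Q_KH\|\le A_0c_1$ and $A_0<A$, (8) holds for small $c_1$. The last claim follows from $\|T_0(I+H)h\|_a\le A_0(1+c_1)\|h\|$.

Finally, the $\varphi_l$ are orthonormal, so

$$\chi^2(P_\xi,P_{\xi'})\le\frac2{c_0}\sum_l\|T_0(\xi_l-\xi'_l)\|^2.$$

Now apply Assumption 3(3). ∎

**Proof of Theorem 3.3.** In parts 1 and 2 let $Y\in\{-1,1\}$, with $\Pr(Y=y\mid X,W)=(1+yg(X))/2$. Then (2) holds, and $(Y,W)$ has density $(f_W(w)+y\,Tg(w))/2$. Hypotheses with the same $f_W$ and the same $Tg$ thus give the same law to the primary sample.

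1) Take $K\asymp n^{1/(2s+2a+d)}$. Tensor products of periodized Meyer wavelets [26] provide $K^d$ orthonormal functions $\chi_j$ whose frequencies satisfy $K/3\le\langle k\rangle\le4K/3$, and for which $\sum_j|\chi_j|\le CK^{d/2}$. For a sign vector $\theta$ and a small constant $c_2$, put

$$h_\theta=c_2K^{-s-d/2}\sum_j\theta_j\chi_j,\qquad g_\theta=g_*+h_\theta.$$

Then $\|h_\theta\|_\infty\to0$, $h_\theta\perp\varphi_1$ and $g_\theta\in G_s$ for large $n$.

Pair $g_\theta$ with the law of Lemma A.2 for $L=1$ and $\xi_1=-4h_\theta$. Its operator maps $g_\theta$ to $T_0g_*$, so the primary law does not depend on $\theta$. If two sign vectors differ in one place, the divergence between the validation samples is at most $CnK^{-2s-d-2a}\le C$. Averaging over $\theta$, the two-point bound shows that $E|\langle\bar g-g_\theta,\chi_j\rangle|$ has average at least $cK^{-s-d/2}$ for each $j$. Since

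$$\|\bar g-g_\theta\|\ge K^{-d/2}\sum_j|\langle\bar g-g_\theta,\chi_j\rangle|,$$

the maximal risk is at least $cK^{-s}$.

2) Take $K\asymp(n/\log n)^{1/(2s+2a)}$ and $h=c_2K^{-s}\varphi_K$. Then $\|h\|\asymp c_2\omega_n(s)$. Let $P_n$ be the law of Lemma A.2 for $L=1$ and $\xi_1=4h$. Compare the hypotheses

$$(P_0,\ g_*+h)\qquad\text{and}\qquad(P_n,\ g_*).$$

In both, $Tg=T_0(g_*+h)$, so the primary laws agree. The laws $\mathbb P_0,\mathbb P_1$ of all the data therefore have divergence at most

$$Cc_2^2\,nK^{-2s-2a}\le\tfrac14\kappa\log n$$

in either direction, if $c_2$ is small enough.

Suppose $R_1\le n^{-\kappa}\omega_n(s)$, and let $F=\{\|\bar g-g_*\|\ge\|h\|/2\}$. Markov's inequality gives $\mathbb P_1(F)\le Cn^{-\kappa}$. By (15), $\mathbb P_0(F)\le1/2$ for large $n$. Outside $F$ we have $\|\bar g-g_*-h\|\ge\|h\|/2$, so $R_0\ge\|h\|/4$. If instead $R_0\le n^{-\kappa}\omega_n(s)$, exchange the two hypotheses.

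3) Now the whole conditional law of $Y$ must be nearly matched. Put

$$L=\lceil2\log_2N\rceil,\qquad K\asymp(nL^5)^{1/(2s+2a)},\qquad b=\tfrac12K^{-s},\qquad h=b\cos(2\pi Kx_1).$$

Let $V$ be uniform on $[0,1]$, and define $(Sp)(y)=Ep(y+b\cos2\pi V)$. The operator $S$ preserves the space of polynomials of degree at most $L$. Give this space the sup-norm $|\cdot|_I$ on the range $I$ of $g_*$. Markov's polynomial inequality $|p'|_I\le CL^2|p|_I$, Taylor's formula and $bL^2\to0$ give

$$|p(y+u)-p(y)|\le CbL^2|p|_I\qquad(y\in I,\ |u|\le b).$$

Hence $S$ is invertible on this space and $\|S^{-1}-I\|\le CbL^2$.

Write $\varphi_l=p_l(g_*)$, where $p_l$ is a rescaled Chebyshev polynomial with $|p_l|_I=\sqrt2$. For $1\le l\le L$ set

$$\xi_l=(S^{-1}p_l)(g_*+h)-p_l(g_*).$$

By the preceding bounds, $\|\xi_l\|_\infty\le CbL^2$. Moreover $\xi_l(x)=F_l(x_1,Kx_1)$, where $F_l$ is a trigonometric polynomial of degree at most $L$ in each variable. By the definition of $S$, it has mean zero in the second variable. All frequencies of $\xi_l$ are therefore at least $K-L$ in absolute value, and $\|\xi_l\|_{-a}\le CbL^2K^{-a}$.

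Since $bL^3\to0$, Lemma A.2 gives a law $P_n=P_\xi\in\mathcal P$. Call its operator $T_1$. The validation samples under $P_0$ and $P_n$ have divergence at most $CnL^5b^2K^{-2a}\le C$. By linearity, and because $S$ fixes constants,

$$T_1[(Sq)(g_*)]=T_0[q(g_*+h)]\qquad\text{for every polynomial $q$ of degree at most }L.$$

Under $(P_0,g_*+h)$ let $\varepsilon=Z$, and under $(P_n,g_*)$ let $\varepsilon=Z+b\cos2\pi V$. Here $Z$ is standard normal, and $Z$, $V$ and $(X,W)$ are independent. Let $\gamma_y(u)$ be the standard normal density at $y-u$. The two densities of $(Y,W)$ are

$$T_0[\gamma_y(g_*+h)](w)\qquad\text{and}\qquad T_1[(S\gamma_y)(g_*)](w).$$

By Cauchy's estimates, $\gamma_y$ differs on $[-1,1]$ from its Taylor polynomial of degree $L$ by at most $2^{-L}\Gamma(y)$, where $\Gamma(y)=\max_{|z|=2}|\gamma_y(z)|$ is integrable. The two expressions agree for that polynomial, so their $L_1$ distance is at most $C2^{-L}$. The primary samples are thus within $CN2^{-L}\to0$ in total variation. The affinity of the full data laws is bounded below, and $R_0+R_1\ge c\|h\|$. ∎

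**Proof of Corollary 3.1.** Write $\gamma(s)=s/(2s+2a)$. The first condition in (10) is necessary by the definition of $\alpha^*$, and the second by Theorem 3.3(1). If $\alpha(s)>\gamma(s)$, then (9) gives $R_1\ge c\omega_n(s)$. Since $g_*$ lies in every $G_{s'}$, it follows that $\beta(s')\le\gamma(s)$ for all $s'\in\mathcal S$. This is the third condition.

Conversely, assume (10). The training halves contain samples of sizes $n'=\lfloor n/2\rfloor$ and $\lfloor(n')^\nu\rfloor$. So we can compute from them an estimator $\tilde g$ with exponents $\alpha^*(s)$. Put $\bar\beta=\sup\beta$ and $\rho=n^{-\bar\beta}\log n$. By Theorem 3.2(1), $\hat g_\rho$ has exponent $\beta(s)$ on $(\mathcal P,s)$.

Consider Theorem 3.2(2). The term $C/N$ is negligible: with binary responses, the constant functions $\pm\frac12N^{-1/2}$ give data laws of bounded divergence, so $\alpha^*(s)\le\nu/2$. If $\bar\beta\le\gamma(s)$, the middle term vanishes for large $n$. Otherwise (10) gives $\alpha(s)\le\gamma(s)$, and the middle term is at most $n^{-\alpha(s)+o(1)}$. In both cases $\hat g_\rho$ has exponent $\alpha(s)$ on $(\mathcal M,s)$. ∎

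### Proof of Theorem 3.4

Truncate $\tilde g$ to $[-1,1]$, which cannot increase its error. For $(f,K_f)\in\mathcal L$ and $K\le\bar K$, put

$$J=\max(K,K_f),\qquad v=\Pi_K\tilde g-f,\qquad z=\Pi_J\tilde Tv.$$

Let $\psi\in V_J$ have Fourier coefficients $\langle k\rangle^{2a}z_k/\|z\|_a$, with $\psi=0$ if $z=0$. Then $\|\psi\|_{-a}\le1$, $\|\psi\|\le J^a$ and $\langle z,\psi\rangle=\|z\|_a$. Define

$$\Delta(f)=\max_{K\le\bar K}\big[\hat\mu(f,\psi)-\delta J^a\big]_+ .$$

Let $\hat g_\rho^\circ$ be given by (6) with the radius

$$\hat\rho=\rho+2A\big(\Delta(\hat g)+2\delta\hat K^a\big),\tag{16}$$

or with radius $\rho$ if $\mathcal L$ is empty.

For large $n$ there are at most $N^2$ new pairs $(f,\psi)$, all determined by the training halves. So Lemma A.1(2) extends to them at an extra cost of $2/N$ in probability. We work on the resulting event. Its complement contributes $C/N$ to the risk, since $\hat g$ and $\tilde g$ are bounded.

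*Part 1.* Let $P\in\mathcal P^\circ$. By (4), $\mu(f,\psi)\le\|T(g-f)\|_a\le A\|g-f\|$. Hence $\Delta(\hat g)\le A\|\hat g-g\|$.

By duality, $\|T^*\varphi_K\|\le AK^{-a}$. For admissible $K$ this gives

$$\frac1{\hat\tau_K}\le\|\hat T_K^\top\varphi_K\|\le AK^{-a}+\eta_K\le AK^{-a}+\frac1{2\hat\tau_K}.$$

Therefore

$$K^a\le2A\hat\tau_K\qquad\text{and}\qquad\eta_K\le AK^{-a}.\tag{17}$$

It follows that $\hat\rho\le\rho+C(\|\hat g-g\|+\delta\hat\tau_{\hat K})$, and (14) proves part 1.

*Part 2.* Let $P\in\mathcal M$, and intersect with the event in Assumption 4. By (17), $\hat K^{2a+d}\le Cn$, so $\hat K\le\bar K$ for large $n$. Take $f=\hat g$ and $K\asymp(n/\log n)^{1/(2s+2a)}$, which is also at most $\bar K$. Since $g-\hat g=v+(g-\Pi_K\tilde g)$,

$$\mu(\hat g,\psi)\ge\|z\|_a-\|\Pi_J(\tilde T-T)v\|_a-A\|g-\Pi_K\tilde g\|\ge\frac{\|v\|}{2A}-A\|g-\Pi_K\tilde g\|.$$

On the other hand, $\mu(\hat g,\psi)\le\Delta(\hat g)+2\delta\hat K^a+2\delta K^a$. Both $\|g-\Pi_K\tilde g\|$ and $\|\tilde g-\Pi_K\tilde g\|$ are at most $\|\tilde g-g\|+K^{-s}$. Combining these bounds,

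$$\|\tilde g-\hat g\|\le\|\tilde g-\Pi_K\tilde g\|+\|v\|\le(\hat\rho-\rho)+C\|\tilde g-g\|+C\omega_n(s).$$

Hence $\|\hat g^\circ_\rho-\tilde g\|=[\|\tilde g-\hat g\|-\hat\rho]_+\le C\|\tilde g-g\|+[C\omega_n(s)-\rho]_+$, which proves part 2.

Under the additional hypotheses, Lemma A.2 places all laws used for Theorem 3.3 in $\mathcal P^\circ$. The proof of Corollary 3.1 then applies with $\hat g_\rho^\circ$ in place of $\hat g_\rho$. ∎

### Proofs of Proposition 4.1 and Corollary 4.1

**Proof of Proposition 4.1.** In $\mathcal A$, the operator $T$ multiplies the $k$th Fourier coefficient by $\lambda_k$. Thus $Q_K=\Pi_K$ and $\mathcal A\subset\mathcal P^\circ$. For $P_0$ take $\lambda_k=(1+4\pi^2|k|^2)^{-a/2}$. The corresponding error density is a periodized Gamma scale mixture of normal densities, so it is bounded below. For large $A$, this law satisfies all the required inequalities with some $A_0<A$.

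*Assumption 4.* Let $\hat\lambda_k$ be the training average of $e^{2\pi ik\cdot(X-W)}$. Estimate the real and imaginary parts of $m_k=E[Ye^{-2\pi ik\cdot W}]=\lambda_kg_k$ from the primary training half, by medians of $\lceil C\log N\rceil$ block means. The number of $k$ with $\langle k\rangle\le\bar K$ is polynomial in $n$. By Hoeffding's inequality and the argument of Lemma A.1, with probability at least $1-C/N$ all these $k$ satisfy

$$|\hat\lambda_k-\lambda_k|\le\delta_1=C\sqrt{\log N/n},\qquad|\hat m_k-m_k|\le\delta_2=C\sqrt{\log N/N}.$$

We have $\delta_1\bar K^a\to0$, and $\|Tv\|_a\ge\|v\|/A$. So the operator $\tilde T$ with multipliers $\hat\lambda_k$ satisfies Assumption 4.

*Upper bound.* Put $\tilde g_k=\hat m_k/\hat\lambda_k$ if $\langle k\rangle\le\bar K$, $|\hat m_k|>2\delta_2$ and $\hat\lambda_k\ne0$. Put $\tilde g_k=0$ otherwise. On the event above, $|\hat\lambda_k|\ge|\lambda_k|/2$ for large $n$. Among the $k$ with $\langle k\rangle\le\bar K$, a retained coefficient has $|m_k|>\delta_2$ and a discarded one has $|m_k|\le3\delta_2$. In both cases

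$$|\tilde g_k-g_k|\le C\min(|g_k|,\delta_2\langle k\rangle^a)+C\delta_1\langle k\rangle^a|g_k|.$$

Summing squares gives

$$\|\tilde g-g\|\le C\big(\delta_2^{2s/(2s+2a+d)}+\delta_1\bar K^{[a-s]_+}+\bar K^{-s}\big).$$

Take the real part and truncate to $[-1,1]$, which controls the exceptional event. The resulting estimator has exponent (11) for every $s>0$.

*Lower bound.* Keep $P=P_0$, and use binary responses and the functions $g_\theta$ from the proof of Theorem 3.3(1), now with $K\asymp N^{1/(2s+2a+d)}$. The primary density is bounded below, so neighboring hypotheses have divergence at most $CNK^{-2s-d-2a}\le C$. The same argument gives the bound $cN^{-s/(2s+2a+d)}$.

Next let $g=\frac12K^{-s}\cos(2\pi Kx_1)$ and $t=c\min(1,K^a/\sqrt n)$. Replace $g$ by $(1+t)g$, and divide the coefficients $\lambda_{\pm(K,0,\dots,0)}$ of $P_0$ by $1+t$. The error density changes uniformly by $O(n^{-1/2})$, and the new law is in $\mathcal A$ if $c$ is small. The primary law is unchanged and the validation samples have bounded divergence. So the risk is at least $ctK^{-s}$. The choices $K=1$ and $K\asymp n^{1/(2a)}$ give the other two terms of (11). ∎

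**Proof of Corollary 4.1.** Both $s/(2a)$ and $1/2$ exceed $\gamma(s)=s/(2s+2a)$. By (11), therefore, $\alpha^*(s)\le\gamma(s)$ if and only if $\nu\le1+d/(2s+2a)$. Also $s_1/(2s_1+2a+d)\le\gamma(s)$ if and only if $s\ge s_*$.

By Theorem 3.4 and (10), the estimator in part 1 exists if and only if $\nu\le1+d/(2s+2a)$ for every $s\in[s_0,s_*)$. This interval is empty exactly when $s_1/s_0\le1+d/(2a)$. Otherwise, letting $s$ increase to $s_*$ gives the stated condition on $\nu$.

In part 2 we have $\alpha^*(s)>\gamma(s)$ for every $s>0$. By (9), the maximal risk at $g_*$ is at least $c\omega_n(s)$ for every $s>0$ and all large $n$. Since $\gamma(s)\to0$ as $s\to0$, the claim follows. ∎
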